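# The Best Matching to Evade and the Hardness of Odd CAT Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A cycle cover with half-edges that evades a matching gives an upper bound for the maximum asymmetric TSP with weights zero and one. We ask which matching should be evaded. We show that the relaxations given by all matchings together impose exactly the assignment constraints, the 2-cycle constraints and the source-destination inequalities with teeth of size two. We then prove that choosing the best matching is NP-hard. The same reduction shows that it is NP-hard to separate the odd CAT inequalities of Balas and the source-destination inequalities of Balas and Fischetti. Finally, if learning parity with low noise is hard, then no polynomial-time upper bound is always as good as that of the best matching, although one can come within a factor $1+\varepsilon$ of it for every fixed $\varepsilon>0$.

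## 1 Introduction

We study upper bounds for the maximum asymmetric traveling salesman problem with weights zero and one (Max (0,1)-ATSP). An instance is a complete loopless directed graph $G=(V,E)$ on $n\ge5$ vertices, together with the subgraph $G_1$ of its edges of weight one. The maximum weight of a tour is denoted by OPT.

The $3/4$-approximation algorithm of Paluch [15] uses the half-edges of Paluch, Elbassioni and van Zuylen [16]. It takes a maximum weight matching $M$ and forbids every 2-cycle of $G_1$ that contains an edge of $M$. In exchange, a cycle cover may use halves of the two edges of such a 2-cycle. The maximum weight $\mathrm{UB}(M)$ of such a cover can be computed in polynomial time, and $\mathrm{UB}(M)\ge \mathrm{OPT}$.

This bound is valid for every matching, and forbidding more can make it worse. Let $G_1$ consist of 2-cycles on $\{u,v\}$ and $\{c,d\}$ and of the paths $(u,a,c)$ and $(v,b,d)$. An ordinary cycle cover has weight at most 4, while a cover that evades both 2-cycles can have weight 6. We therefore ask how to choose the matching, and what all matchings together say about tours.

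Put $\mathrm{HE}(G)=\min_M \mathrm{UB}(M)$. We call $M$ ***refuting*** if $\mathrm{UB}(M)<n$, since it then proves that $G_1$ is not Hamiltonian. Let $Q$ be the set of vectors in $\mathbb R^E$ that are, for every matching $M$, an average of cycle covers evading $M$. Precise definitions are given in Section 2.

These questions lead to two classical families of valid inequalities for ATSP: the odd closed alternating trail (odd CAT) inequalities of Balas [3] and the source-destination (SD) inequalities of Balas and Fischetti [4]. Fischetti and Toth [9] separate odd CAT inequalities heuristically. Both families consist of $\{0,\frac12\}$-cuts in the sense of Caprara and Fischetti [5]. A point of the subtour polytope violates such a cut by at most $1/2$, and Caprara, Fischetti and Letchford [6] find a cut violated by exactly $1/2$ in polynomial time whenever there is one. To our knowledge, the complexity of exact separation has remained open for both families.

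For the symmetric TSP, Finet and Drouin-Touchette [8] recently proved that separating comb inequalities is NP-hard. Blossom inequalities, whose teeth have two vertices, can be separated in polynomial time [14], and so can a superclass of the simple combs [10]. We show that for SD inequalities teeth with two vertices already cause hardness.

**Our approach and results** We first describe $Q$, using Edmonds' description of the perfect matching polytope. Next we encode a system of linear equations over $\mathbb F_2$ as a directed graph. Many solutions with little overlap give a Hamiltonian cycle. A short equation with right-hand side one that follows from the system gives both a refuting matching and a violated odd CAT inequality.

Reductions from decoding were used for general $\{0,\frac12\}$-cuts in [5, 13]. Hiding sparse vectors either in a code or in its dual is the idea behind Alekhnovich's cryptosystem [1]. Using cryptography to show that two disjoint NP sets are hard to tell apart is familiar from proof complexity [12].

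Our results are the following.

**Theorem 1.** *The polytope $Q$ is described by nonnegativity, the degree equations, the constraints $x_{uv}+x_{vu}\le1$ and the SD inequalities in which every tooth has two vertices.*

**Theorem 2.** *It is NP-complete to decide whether an instance of Max (0,1)-ATSP has a refuting matching. The same holds if the matching is required to have maximum weight.*

**Theorem 3.** *For every fixed $\varepsilon>0$ it is NP-hard to distinguish the following cases for a rational point $x$ of the ATSP subtour polytope:*

1. *$x$ violates by at least $\frac12-\varepsilon$ an odd CAT inequality that is also an SD inequality with teeth of size two;*
2. *$x$ satisfies all $\{0,\frac12\}$-cuts of the subtour formulation.*

**Corollary 1.** *It is NP-complete to decide whether a point of the subtour polytope violates an odd CAT inequality. The same holds for violating an SD inequality and for lying outside $Q$.*

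Theorem 2 leaves open the possibility of an easily computed bound that dominates $\mathrm{HE}$. We exclude it under the assumption that learning parity with noise (LPN) is hard in dimension $d$ with $3d$ samples and noise rate $1/(7\sqrt d)$. The assumption is stated in Section 5.

**Theorem 4.** *(a) Under this LPN assumption, no randomized polynomial-time algorithm distinguishes instances with $\mathrm{OPT}=n$ from instances that have a refuting maximum weight matching. In particular, no polynomial-time computable function lies between $\mathrm{OPT}$ and $\mathrm{HE}$.*

*(b) For every fixed $\varepsilon>0$ some polynomial-time computable function lies between $\mathrm{OPT}$ and $(1+\varepsilon)\mathrm{HE}$.*

Both cases in (a) have short certificates, so telling them apart is not NP-hard unless NP = coNP.

## 2 Evading every matching

Each vertex $v$ has two ***ends***, the out-end $v^+$ and the in-end $v^-$. An edge $(u,v)$ joins $u^+$ with $v^-$. The ***degree equations*** say that the edges at each end have total value one. For a set $U$ of ends, $\delta(U)$ is the set of edges with exactly one end in $U$.

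For $X,Y\subseteq V$ we write $x(X,Y)$ for the total value of the edges from $X$ to $Y$. The set of edges inside $S\subseteq V$ is $E[S]$. Under the degree equations the ***slack*** of $S$ is
$$\sigma(S)=|S|-1-x(E[S])=x(S,V\setminus S)-1 .$$
The ***subtour polytope*** consists of the nonnegative solutions of the degree equations with $\sigma(S)\ge0$ for all nonempty proper subsets $S$ of $V$.

Take a set $U$ of ends and nonempty proper subsets $S_1,\dots,S_t$ of $V$ such that $|U|+\sum_i(|S_i|-1)$ is odd. Add up the degree equations of $U$ and the constraints $x(E[S_i])\le|S_i|-1$, divide by two, and round down the coefficients and the right-hand side. The result is a $\{0,\frac12\}$-cut, which we call a ***parity inequality***. Put
$$J=\delta(U)\,\triangle\,E[S_1]\,\triangle\cdots\triangle\,E[S_t],\qquad \ell(x)=x(J)+\sum_i\sigma(S_i).\tag{1}$$
The coefficients that are rounded are exactly those of $J$. Hence, under the degree equations, the inequality is equivalent to $\ell(x)\ge1$ and its violation is $(1-\ell(x))/2$. Moreover, $\ell$ is odd at every integer solution of the degree equations, even one with negative entries.

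We may replace a set $S_i$ by its complement without changing $J$ or $\ell$. To do so, replace $U$ by its symmetric difference with $\{v^+:v\in S_i\}\cup\{v^-:v\notin S_i\}$.

An ***SD inequality*** is given by sets $X,Y\subseteq V$ and disjoint ***teeth*** $T_1,\dots,T_t\subsetneq V$ with $|X|+|Y|+t$ odd. Each tooth meets both $X\cap Y$ and $V\setminus(X\cup Y)$ and lies in their union. The inequality is
$$x(X,Y)+\sum_i x(E[T_i])\le\sum_i(|T_i|-1)+\frac{|X|+|Y|-t-1}{2}.$$
It is the parity inequality of $U=\{v^+:v\in X\}\cup\{v^-:v\in Y\}$ and the sets $T_i$, $T_i\cap X$, $T_i\setminus X$.

If all teeth have two vertices, we speak of a ***half-edge inequality***. Its teeth form a matching $F$, and each of them has one vertex with both ends in $U$ and one with no end in $U$. With $E(F)$ denoting the edges inside the teeth,
$$\ell(x)=x(\delta(U)\setminus E(F))+\sum_{\{u,v\}\in F}(1-x_{uv}-x_{vu}).\tag{2}$$

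Two edges ***conflict*** if they share a tail, share a head, or form a 2-cycle. An ***odd CAT*** is a cyclic sequence $T$ of distinct edges, of odd length at least five, in which exactly the consecutive edges conflict. Its sources are the tails of two of its edges, and its sinks are the heads of two of its edges. The ***odd CAT inequality*** bounds by $(|T|-1)/2$ the total value of the edges that belong to $T$ or lead from a source to a sink. It is the parity inequality given by the out-ends of the sources, the in-ends of the sinks and the 2-cycles of $T$.

**Fact 1.** *A half-edge inequality with $t\ge3$ teeth and $|X|=|Y|\ge t+5$ is an odd CAT inequality.*

**Proof.** Let the teeth be $\{u_i,v_i\}$ with $u_i\in X\cap Y$. List the other vertices of $X$ as $a_1,\dots,a_k$ and those of $Y$ as $b_1,\dots,b_k$, so that $b_j=a_{j+1}$ whenever $b_j\in X$, with indices modulo $k$. Let $T$ be the sequence
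$$(v_1,u_1),(u_1,v_1),(u_1,u_2),(v_2,u_2),(u_2,v_2),\dots,(v_t,u_t),(u_t,v_t),$$
$$(u_t,b_1),(a_1,b_1),(a_1,b_2),(a_2,b_2),\dots,(a_k,b_k),(a_k,u_1).$$
An edge leaving $b_j$ can only enter $b_{j+1}$, $b_{j+2}$ or $u_1$. As $k\ge5$ and $t\ge3$, there are no loops, and the only 2-cycles are the teeth. Thus $T$ is an odd CAT with sources $X$, sinks $Y$ and length $|X|+|Y|+t$. Its inequality is the given one. $\square$

We now turn to half-edges. A matching is regarded as a set of disjoint pairs of vertices. For each pair $\{u,v\}$ of a matching $M$, we split each of the edges $(u,v)$ and $(v,u)$ into two ***half-edges***, one at its tail and one at its head. Each gets half of the weight.

**Definition 1** ([15])**.** A ***cycle cover that evades*** $M$ is a set of unsplit edges and half-edges that covers each end exactly once. For each pair $\{u,v\}\in M$ it contains either none of the four half-edges, or exactly one at $u$ and exactly one at $v$.

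As in [15], $\mathrm{UB}(M)$ is the maximum weight of a cover that evades those pairs of $M$ that are 2-cycles of $G_1$.

Let $Q_M$ be the set of $x\in\mathbb R^E$ for which some random cover evading $M$ contains each unsplit edge $e$, and each half of each split edge $e$, with probability $x_e$. Let $Q=\bigcap_MQ_M$, over all matchings of $G$. Every tour lies in $Q$, and every $x\in Q$ has weight at most $\mathrm{HE}(G)$.

Covers that evade $M$ are the perfect matchings of an undirected graph $G_M$, a compressed form of the gadget graph of [15, 16]. Start with the ends, joined by the unsplit edges. For each $\{u,v\}\in M$ add vertices $u^*,v^*$, the four half-edges $u^*u^+,u^*u^-,v^*v^+,v^*v^-$ and the ***middle edge*** $u^*v^*$.

Let $x^M$ give value $x_e$ to an unsplit edge $e$ and to both halves of a split edge $e$, and value $1-x_{uv}-x_{vu}$ to $u^*v^*$. By Edmonds' theorem [7], $x\in Q_M$ if and only if $x^M$ is nonnegative, has total value one at each vertex, and has value at least one on the cut of each vertex set of odd size.

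**Proof of Theorem 1.** Points of $Q$ clearly satisfy the first three groups of constraints. Consider a half-edge inequality given by $U$ and $F$. In $G_F$, add to $U$ the vertex $u^*$ for each tooth vertex $u$ with both ends in $U$. The resulting set has odd size and its cut has value (2). So the inequality holds on $Q_F$.

Conversely, let $x$ satisfy the first three groups of constraints, and suppose that $x\notin Q_M$. Among the odd sets of $G_M$ with cut value below one, choose a set $W$ that cuts the fewest middle edges. Let $F$ be the set of pairs whose middle edge is cut, and let $U$ be the set of ends in $W$. Then $|U|+|F|$ is odd.

Suppose that a half-edge at $u^*$ is cut, for some $\{u,v\}\in F$. The three edges at $u^*$ have total value one, so the third edge $u^*a$ is not cut. Move $u^*$ and $a$ to the other side. This removes value $1-x^M(u^*a)$ from the cut at $u^*$ and adds at most the same value at $a$. The set remains odd and cuts fewer middle edges, a contradiction.

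Hence $U$ and $F$ define a half-edge inequality. For a pair in $M\setminus F$, the vertices $u^*$ and $v^*$ lie on the same side. If an edge of that pair belongs to $\delta(U)$, then one of its halves is therefore cut. Thus (2) is at most the cut value of $W$, and the inequality is violated. $\square$

**Proof of Theorem 4(b).** Fix $k\ge3$, and let $x$ have maximum weight in $\bigcap_{|M|\le k}Q_M$. We can find $x$ in polynomial time by the ellipsoid method [11] and minimum odd cuts [14]. Its weight $f$ is at least OPT, and it satisfies all half-edge inequalities with at most $k$ teeth.

Let $\bar x$ be the average of all tours, which has all entries $1/(n-1)$. For a half-edge inequality with more than $k$ teeth, (2) gives $\ell(\bar x)\ge k/2$ and $\ell(x)\ge0$. By Theorem 1, $(1-\frac2k)x+\frac2k\bar x\in Q$. So $(1-\frac2k)f\le\mathrm{HE}(G)$, and it remains to take $k$ large enough. $\square$

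## 3 Networks of switches

A ***network*** has at least two nodes, one of which is the ***ground*** $o$. The nodes have integer demands that sum to zero. The network also has a nonempty list of ***switches***. A switch is an ordered pair $(e,f)$ of arcs between nodes, where loops are allowed.

Let $p$ assign a real number $p_j$ to each switch $(e_j,f_j)$. Send $p_j$ units along $e_j$ and $1-p_j$ units along $f_j$. We call $p$ ***balanced*** if at every node the inflow minus the outflow equals the demand. The functions $p_j$ and $1-p_j$ are called ***literals***.

From a network we build a graph $G_1$ with three kinds of vertices. Some of their ends are ***attached*** to nodes.

- A switch $(e,f)$ becomes six vertices $c_0,\dots,c_5$, with a 2-cycle on every two consecutive ones. We attach $c_0^+$ to the tail of $e$ and $c_5^-$ to the head of $e$. We attach $c_5^+$ to the tail of $f$ and $c_0^-$ to the head of $f$.
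- For each node $\nu\ne o$ we add ***connectors***. These are vertices with one end attached to $\nu$ and the other to $o$. We take at least three in each direction, so that the number of in-ends attached to $\nu$ minus the number of out-ends equals the demand of $\nu$. The same equality then holds at $o$.
- Let $n_0$ be the number of vertices so far, and let $m=10n_0\ge60$. Each node gets $m$ ***hubs***, which are vertices with both ends attached to it.

Finally, we add an edge $(u,v)$ whenever $u\neq v$, the ends $u^+$ and $v^-$ are attached to the same node, and $u$ or $v$ is a hub. These edges are called ***thin***. An ***atom*** is a hub, a connector, or the set of six vertices of a switch. The thin edges are exactly the edges of $G_1$ between different atoms.

For a balanced $p$ with entries in $[0,1]$ we define a vector $x(p)$ supported on $G_1$. In switch $j$, the edges $(c_i,c_{i+1})$ get value $p_j$ and their reverses get $1-p_j$. The ***residue*** of an attached non-hub end is one minus the value of the switch edges at that end. It is a literal or the constant one. We spread it evenly over the $m$ thin edges at that end, which form its ***star***.

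Since $p$ is balanced, the residues of the out-ends at a node $\nu$ have the same sum $R_\nu$ as those of the in-ends. We have $1\le R_\nu\le n_0$. Each edge between two hubs of $\nu$ gets value
$$\frac{m-R_\nu}{m(m-1)}\in\Big[\frac{0.9}{m},\frac1m\Big].$$
Then $x(p)$ satisfies the degree equations, and every thin edge has value at most $1/m$.

**Fact 2.** *If the network has a balanced zero-one vector, then $G_1$ is Hamiltonian.*

**Proof.** Traverse switch $j$ from $c_0$ to $c_5$ if $p_j=1$, and backwards otherwise. Regard each connector as a path with one vertex. View each of these paths as an arc from the node of its free in-end to the node of its free out-end.

Exactly $R_\nu$ of these arcs enter $\nu$ and $R_\nu$ leave it, and the connectors join every node to $o$. So the arcs have an Euler tour. Divide the hubs of each node $\nu$ into $R_\nu$ nonempty groups, and pass through one group at each visit to $\nu$. $\square$

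In the next two facts, values and slacks refer to $x=x(p)$. A nonempty subset of a switch has slack equal to its number of intervals minus one. So every nonempty subset of an atom has a nonnegative integer slack that does not depend on $p$.

**Fact 3.** *If a nonempty proper subset $S$ of $V$ has $\sigma(S)<1$, then $S$ or its complement meets at most two atoms. If $S$ meets exactly two atoms and $D$ is the set of thin edges inside $S$, then $\sigma(S)\ge1-x(D)$ and $x(D)\le4/m$. In particular, $x$ lies in the subtour polytope.*

**Proof.** Let $x(S,V\setminus S)<2$. If $S$ separates $k\le m/2$ hubs of a node from its other hubs, then $0.45k\le 0.9k(m-k)/m<2$. So all but at most four hubs of each node lie on one side.

Suppose that this side is different for $\nu$ and $o$. Each of three connectors in the appropriate direction then contributes at least $(m-4)/m$ to $x(S,V\setminus S)$, which is impossible. After complementing we may thus assume that $S$ contains at most four hubs of each node.

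Let $T$ be an atom that meets $S$. The edges leaving $S\cap T$ have value at least one. Those that end in $S$ are thin and start at no more than two out-ends, so they have value at most $2(n_0+4)/m\le1/3$. Thus $T$ contributes at least $2/3$ to $x(S,V\setminus S)$, and there are at most two such atoms.

If $S$ has parts $S'$ and $S''$ in two atoms, then $\sigma(S)=\sigma(S')+\sigma(S'')+1-x(D)$, and $|D|\le4$. $\square$

**Fact 4.** *If the thin edges of $\delta(U)$ have total value below one, then they form a disjoint union of whole stars.*

**Proof.** It suffices to show that $U$ does not separate the hub ends of any node. Suppose that it does. After complementing, $U$ contains $a$ out-ends and $b$ in-ends of these hubs, where $k=a+b$ satisfies $1\le k\le m$.

If $k\ge2$, the number of edges between these hubs that lie in $\delta(U)$ is at least
$$a(m-b)+b(m-a)-k\ \ge\ k(m-1-k/2)\ \ge\ 2(m-2).$$
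Their value exceeds one.

Let $k=1$. By symmetry, assume that the end in $U$ is $h^-$, and let $h'$ be another hub of the same node. A thin edge $(v,h)$ lies in $\delta(U)$ unless $v^+\in U$. In that case $v$ is not a hub, and $(v,h')$ lies in $\delta(U)$ and has the same value. So the thin edges of $\delta(U)$ again have value at least one. $\square$

**Lemma 1.** *Let $p$ be balanced, with all literals at least $8/m$. Suppose that $x(p)$ violates a parity inequality. Then there is a multiset of literals whose sum is below one at $p$ and is odd at every balanced integer vector.*

**Proof.** Write $x=x(p)$, and let $\ell(x)<1$ with the notation of (1). By Fact 3 all terms of $\ell(x)$ are nonnegative, and we may assume that each $S_i$ meets at most two atoms.

Suppose that some $S_i$ meets two atoms, and let $D$ be as in Fact 3. Its slack exceeds $1/2$, so it is the only such set. Moreover, $x(J)<x(D)\le4/m$. The thin edges of $\delta(U)$ lie in $J\cup D$, so they have value below $8/m$. Every star has value at least $8/m$, so by Fact 4 no thin edge lies in $\delta(U)$. But then $D\subseteq J$, a contradiction.

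Hence each $S_i$ lies in one atom and has slack zero, and $J$ has the same thin edges as $\delta(U)$. By Fact 4, the edges of $G_1$ in $J$ can be divided into single switch edges and whole stars. No star of a connector occurs, because it has value one. So the value of each part is a literal. Let $\Lambda$ be the multiset of these literals. Its sum at $p$ is $\ell(x)<1$.

Now let $q$ be a balanced integer vector, with entries of any sign. Give the switch edges the values $q_j$ and $1-q_j$. At each node the thin edges form a connected bipartite graph on the attached ends, and the degree equations require the same total on its two sides. So they can be satisfied by integer values on a spanning tree.

We obtain an integer solution $x'$ of the degree equations that is supported on $G_1$. The sets $S_i$ still have slack zero, and each star has the value of its literal at $q$. Thus the sum of $\Lambda$ at $q$ equals $\ell(x')$, which is odd. $\square$

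## 4 Encoding linear equations

Let $Az=b$ be a system over $\mathbb F_2$ with $N\geq 1$ unknowns. An ***odd check*** is a vector $y$ with $y^Tb=1$. Its ***support*** is the set of columns $i$ with $(y^TA)_i=1$, and its ***length*** is the size of the support. We write $|A_j|$ for the number of ones in row $j$.

Given integers $K\ge1$ and $\Delta\ge0$, we build a network $\mathcal N(A,b,K,\Delta)$. For each column $i$ it has a node $\tau_i$ of demand $K-\Delta$, with $\Delta$ ***spare*** switches $(\tau_i\to o,\ o\to o)$. The ground has demand $-N(K-\Delta)$.

All other nodes have demand zero and are divided into $K$ identical ***layers***. A layer is built as follows.

- It has a node $\rho_j$ for each row $j$.
- Let column $i$ have its ones in rows $j_1,\dots,j_s$. Add new nodes $\alpha_1,\dots,\alpha_{2s}$ and $\eta_1,\dots,\eta_s$, and put $\alpha_0=o$. The ***chain*** of column $i$ consists of the switches
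$$(\alpha_{2h-2}\to\alpha_{2h-1},\ o\to\eta_h),\qquad(\alpha_{2h-1}\to\alpha_{2h},\ \rho_{j_h}\to\eta_h)\qquad(1\le h\le s)$$
and of the ***closing*** switch $(\alpha_{2s}\to o,\ o\to\tau_i)$.
- Each node $\nu$ of the form $\rho_j$ or $\eta_h$ gets $n_\nu\in\{2N+4,2N+5\}$ ***reversible*** switches $(\nu\to o,\ o\to\nu)$. We take $n_\nu$ even for $\nu=\eta_h$, and $n_\nu\equiv b_j+|A_j|\pmod 2$ for $\nu=\rho_j$.

A vector $p$ is balanced exactly when the following conditions hold.

- **(B1)** In each layer $k$, all switches of the chain of column $i$ have a common value $z_i^k$.
- **(B2)** The values of the reversible switches at a node $\nu$ of layer $k$ sum to $(n_\nu+g_\nu)/2$. Here $g_\nu=2(1-z_i^k)$ for a node $\eta_h$ of column $i$, and $g_\nu=-\sum_iA_{ji}(1-z_i^k)$ for $\nu=\rho_j$.
- **(B3)** The values of the spare switches at $\tau_i$ sum to $\Delta-\sum_kz_i^k$.

If $z^k\in[0,1]^N$, the sum in (B2) lies between $n_\nu/4$ and $3n_\nu/4$. If $z^k$ is a zero-one vector that solves $Az=b$ over $\mathbb F_2$, this sum is an integer. Together with Fact 2 this gives the following.

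**Fact 5.** *Suppose that $Az=b$ has solutions $z^1,\dots,z^K$ such that each coordinate equals one in at most $\Delta$ of them. Then $G_1$ is Hamiltonian.*

**Lemma 2.** *Let $y$ be an odd check with support $I$.*

*(a) For each layer $k$ there is a half-edge inequality, which is also an odd CAT inequality, with $\ell(x(p))=\sum_{i\in I}z_i^k$ for every balanced $p$ with entries in $[0,1]$.*

*(b) If $|I|\Delta<K$, then there is a refuting matching whose pairs consist of consecutive vertices of switches.*

**Proof.** (a) We define a set $Z$ of nodes of layer $k$. It contains $\rho_j$ if $y_j=1$. In each chain let $\pi_h=y_{j_1}+\dots+y_{j_h}$ modulo 2, with $\pi_0=0$. Put $\alpha_{2h}$ in $Z$ if $\pi_h=1$. If $\pi_{h-1}=1$, put $\eta_h$ in $Z$ when $y_{j_h}=1$, and put $\alpha_{2h-1}$ in $Z$ when $y_{j_h}=0$.

Call a switch ***opposed*** if one of its arcs enters $Z$ and the other leaves $Z$. For the $h$-th pair of switches of a chain there are three cases.

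- If $y_{j_h}=0$, none of the four arcs enters or leaves $Z$.
- If $y_{j_h}=1$ and $\pi_{h-1}=0$, the second switch is opposed, and no arc of the first enters or leaves $Z$.
- If $y_{j_h}=1$ and $\pi_{h-1}=1$, the first switch is opposed, and no arc of the second enters or leaves $Z$.

The reversible switches at the nodes of $Z$ are opposed as well. So the number of opposed switches is congruent modulo 2 to $\sum_jy_j(|A_j|+n_{\rho_j})\equiv y^Tb=1$. The only other arcs that enter or leave $Z$ are the first arcs of the closing switches of the columns $i\in I$ in layer $k$.

Let $U_k$ consist of the ends attached to nodes of $Z$ and of the following ends of each switch $(e,f)$:

- $c_1^-,c_2^+,c_3^-,c_4^+$, if the head of $e$ is in $Z$;
- $c_1^+,c_2^-,c_3^+,c_4^-$, if the tail of $f$ is in $Z$.

No thin edge lies in $\delta(U_k)$. In a switch, $(c_0,c_1)$ lies in $\delta(U_k)$ exactly when $e$ enters or leaves $Z$, and $(c_1,c_0)$ does exactly when $f$ enters or leaves $Z$. No other switch edge lies in $\delta(U_k)$. In an opposed switch both ends of $c_0$ are on one side of $U_k$, and all ends of $c_1,\dots,c_5$ are on the other.

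The nodes of $Z$ have demand zero, so $U_k$ has equally many in-ends and out-ends. Let $F_k$ consist of the pairs $\{c_0,c_1\}$ of the opposed switches. Then $|U_k|+|F_k|$ is odd, and we have a half-edge inequality. The set $Z$ contains some node $\rho_j$, which supplies at least three teeth and $m$ hubs. By Fact 1 the inequality is an odd CAT inequality. All teeth have slack zero in $x(p)$, so (2) gives the stated value.

(b) Let $M$ contain, for every layer, the pairs $\{c_0,c_1\}$ and $\{c_3,c_4\}$ of its opposed switches and the pairs $\{c_0,c_1\}$ of its closing switches with $i\in I$. Suppose that a cover $C$ evading $M$ has weight $n$. Then it uses only edges and half-edges of $G_1$.

In an opposed switch let $t_i$ be the number of edges of $C$ between $c_{i-1}$ and $c_i$, where two half-edges count as one edge. The vertices $c_1,c_2,c_3$ have degree two, so $t_1+t_2=t_2+t_3=t_3+t_4=2$. Hence $t_1+t_4=2$. Both numbers are at most one, so $t_1=1$. Thus $C$, viewed as a perfect matching of $G_M$, uses no middle edge of a pair in $F_k$.

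Form $W_k$ by adding to $U_k$ each vertex $u^*$ for which both ends of $u$ lie in $U_k$. A pair of $F_k$ contributes one such vertex, and every other pair of $M$ contributes zero or two. So $|W_k|$ is odd, and an edge of $C$ leaves $W_k$. The only possibility is the half-edge $c_0^*c_0^+$ in the closing switch of some column $i\in I$ in layer $k$. In that switch $c_0^-$ must be covered by a thin edge.

On the other hand, $\tau_i$ has $K-\Delta$ more attached in-ends than out-ends. So at least $K-\Delta$ of its in-ends are not covered by thin edges. These must be among the ends $c_0^-$ of the $K$ closing switches of column $i$. Hence each $i\in I$ can serve at most $\Delta$ layers, and $K\le|I|\Delta$, a contradiction. $\square$

For $\Delta=2$ and $K\ge4$, let $p^*$ be the balanced vector in which every $z_i^k$ equals $1/K$, the reversible switches at each node have equal values, and the spare switches have value $1/2$. All its literals are at least $1/K$. Since $n_0\ge 6K$, they are at least $8/m$.

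**Lemma 3.** *Let $\Delta=2$ and $K\ge4$. Suppose that every column of $A$ occurs at least twice and every odd check has length at least $K$. Then $x(p^*)$ satisfies all parity inequalities.*

**Proof.** For every set $I$ of fewer than $K$ columns, the system has a solution that vanishes on $I$. Indeed, otherwise linear algebra gives an odd check whose support is contained in $I$.

Let $\Lambda$ be a multiset of literals with sum below one at $p^*$. By Lemma 1 it suffices to find a balanced integer vector at which all of them vanish.

Suppose first that $\Lambda$ contains a chain literal $1-z_i^k$. It has value $1-1/K$, so it is the only element of $\Lambda$. Choose a solution $z$ with $z_i=1$. One exists, because we may flip coordinate $i$ together with the coordinate of an identical column. Otherwise all chain literals of $\Lambda$ have the form $z_i^k$, and there are fewer than $K$ of them. Choose a solution $z$ that vanishes on their columns. In both cases use $z$ in every layer.

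The multiset $\Lambda$ contains at most three literals of reversible switches and at most one literal of a spare switch. It never contains both literals of one switch. Set these switches so that their literals vanish. Each sum in (B2) and (B3) still contains a switch that has not been set, and its required value is an integer. So the remaining switches can be given integer values that make the vector balanced. $\square$

The algorithm of [15] evades a maximum weight matching. A small change to the graph lets us impose this restriction.

**Observation 1.** *The graph $G_1$ can be enlarged in polynomial time, without changing whether it is Hamiltonian or has a refuting matching, so that the matching of Lemma 2(b) extends to a refuting perfect matching of weight-one edges.*

**Proof.** Choose a connector $c$, and note that it lies on no 2-cycle. List the other vertices as $v_1,\dots,v_{n-1}$, with each switch listed consecutively and in order. Replace $c$ by a directed path $(a,a',v_1',\dots,v_{n-1}',b',b)$. The edges that entered $c$ now enter $a$, and those that left $c$ now leave $b$. Add the edges $(v_j,v_j')$.

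No new 2-cycle arises. Every vertex of the path except $b$ has only one outgoing edge of weight one. So a tour or cover of full weight contains the whole path and none of the edges $(v_j,v_j')$. Such tours and covers therefore correspond to those of the old graph.

To the matching $M$ add $\{a,a'\}$ and $\{b',b\}$. Add $\{v_j',v_{j+1}'\}$ for each $\{v_j,v_{j+1}\}\in M$, and $\{v_j,v_j'\}$ for each $v_j$ not covered by $M$. The result is a perfect matching. None of the added pairs is a 2-cycle of $G_1$, so it is still refuting. $\square$

## 5 Hardness

We use the following theorem of Arora, Babai, Stern and Sweedyk [2]. Fix any $\gamma\ge1$. Given a binary linear code, a vector $t$ and a positive integer $k$, it is NP-hard to distinguish whether the Hamming distance from $t$ to the code is at most $k$ or greater than $\gamma k$. We may assume that $k$ is at most the length of the code.

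**Proof of Theorems 2 and 3 and Corollary 1.** Fix an integer $\gamma\ge\max\{3,1/(2\varepsilon)\}$. Form $A$ by appending the row $t$ to a generator matrix of the code and writing every column twice. Let $b=(0,\dots,0,1)^T$. The shortest odd check then has length twice the distance from $t$ to the code.

Put $K=2\gamma k$ and $\Delta=2$. Build the graph $G_1$ of $\mathcal N(A,b,K,\Delta)$ and the point $x=x(p^*)$. This takes polynomial time, and $x$ lies in the subtour polytope by Fact 3.

If the distance is at most $k$, there is an odd check of length at most $2k$. Lemma 2(a) gives an inequality of the required kind with $\ell(x)\le1/\gamma$, so its violation is at least $\frac12-\varepsilon$. Since $4k<K$, Lemma 2(b) gives a refuting matching.

If the distance exceeds $\gamma k$, then $x$ satisfies all parity inequalities by Lemma 3. This proves Theorem 3. By Theorem 1 we also have $x\in Q$. As $x$ has weight $n$, no matching is refuting. Together with Observation 1, this proves both hardness claims of Theorem 2.

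Odd CAT, SD and half-edge inequalities are all parity inequalities, so the hardness claims of Corollary 1 follow from Theorems 1 and 3. All these problems are in NP, the certificate being the matching or the violated inequality. $\square$

We now state the assumption of Theorem 4(a). It concerns the range of noise used for public-key encryption from LPN, which goes back to [1]. Put $N=3d$ and $\mu=1/(7\sqrt d)$. A ***noisy word*** of a matrix $B\in\mathbb F_2^{d\times N}$ is a row vector $sB+e$, where $s$ is uniform and the entries of $e$ are independently equal to one with probability $\mu$.

**LPN assumption.** *Let $B$ be uniform. No randomized polynomial-time algorithm, given $B$ and a vector $t$, distinguishes a noisy word $t$ of $B$ from a uniform $t$ with advantage $1/\mathrm{poly}(d)$ for infinitely many $d$.*

**Proof of Theorem 4(a).** Put $L=\lfloor d/2\rfloor$, $K=\lceil L/3\rceil$ and $\Delta=\lfloor2\mu L\rfloor$. To a pair $(B,t)$ we assign the system $Bz=0$, $tz=1$. We build its network with parameters $K$ and $\Delta$, and enlarge the resulting graph as in Observation 1. We compare three distributions of $(B,t)$.

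In $\mathcal D_0$, both $B$ and $t$ are uniform.

In $\mathcal D_1$, the matrix $B$ is uniform and $t=sB+e$ is a noisy word. The vector $(s,1)$ is an odd check whose length is the number of ones in $e$. By the Chernoff bound, this number is at most $2\mu N$ with probability $1-o(1)$. We have
$$2\mu N\Delta\le 12\mu^2dL=\tfrac{12}{49}L<K.$$
So with probability $1-o(1)$ there is a refuting maximum weight matching, by Lemma 2(b) and Observation 1.

To sample $\mathcal D_2$, choose a uniform $B'\in\mathbb F_2^{d\times N}$ and $L$ independent noisy words $t_l=s_lB'+e_l$. Let $\Gamma$ be the matrix formed by the rows of $B'$ and by $t_1,\dots,t_L$. Choose the $d$ rows of $B$ independently and uniformly from the kernel of $\Gamma$, and choose $t$ uniformly and independently.

Each $e_l$ lies in the row space of $\Gamma$, so it is orthogonal to the rows of $B$. With probability $1-o(1)$ the vector $t$ has at least $d$ ones. Given such a $t$, the products $te_l^T$ are independent, and each equals one with probability at least $\frac12(1-(1-2\mu)^d)=\frac12-o(1)$. By the Chernoff bound and a union bound, with probability $1-o(1)$ at least $K$ of the vectors $e_l$ solve the system, and each coordinate equals one in at most $\Delta$ of the $e_l$. In that case $\mathrm{OPT}=n$ by Fact 5.

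Suppose that an algorithm distinguishes the two cases of the theorem with error at most $1/3$. Its acceptance probabilities on $\mathcal D_1$ and $\mathcal D_2$ differ by at least $\frac13-o(1)$. So, for each large $d$, it distinguishes $\mathcal D_0$ from $\mathcal D_1$ or from $\mathcal D_2$ with advantage at least $1/7$. By the assumption, the first possibility occurs for only finitely many $d$.

Now run the sampler of $\mathcal D_2$ with uniform vectors $t_1,\dots,t_L$. Then $\Gamma$ is uniform, so the distribution of $B$ is invariant under right multiplication by invertible matrices. The kernel of $\Gamma$ has dimension at least $3d/2$, so $B$ has rank $d$ with probability at least $1-2^{-d/2}$. Conditioned on this event, $B$ is uniform among the matrices of rank $d$. The output is therefore within statistical distance $o(1)$ of $\mathcal D_0$.

Thus, for all large $d$, the algorithm distinguishes $L$ noisy words of $B'$ from $L$ uniform vectors with advantage at least $\frac17-o(1)$. Given a single challenge $(B',t')$, choose $l\in\{1,\dots,L\}$ uniformly. Generate noisy words $t_1,\dots,t_{l-1}$, put $t_l=t'$, and choose the remaining vectors uniformly. Then finish the sampling and run the algorithm. The differences between consecutive values of $l$ telescope, so this test has advantage $\Omega(1/d)$, contrary to the assumption.

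Finally, a function between OPT and HE equals $n$ when $\mathrm{OPT}=n$ and is below $n$ when there is a refuting matching. Computing it would distinguish the two cases. $\square$
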